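\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\title{\LARGE \bf An Elementary Proof of Robust Stability for Restarted
Accelerated Dynamics in Subnetwork Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give an elementary proof of the theorem of Li, Pavel and
Malikopoulos that accelerated mirror descent with distributed restarting
robustly solves two-subnetwork bilinear zero-sum games. We show that the map
describing one restart period has a strict Lyapunov function. We then show
that, after a bounded transient, every disturbed solution iterates this map
with an error of the order of the disturbance. Stability, robustness and the
rate estimate follow together, without any stability theorem for hybrid
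systems.
\end{abstract}

\section{INTRODUCTION}

In a two-subnetwork zero-sum game, two teams compete over one payoff, and the
members of each team must agree on a strategy by local communication.
Primal-dual flows find a Nash equilibrium (NE) of such a game \cite{GC}. The
continuous-time versions of Nesterov's method \cite{SBC} and of accelerated
mirror descent \cite{KBB} lead to faster flows, which were adapted to
constrained bilinear problems in \cite{LZP}.

Accelerated flows have vanishing damping, and small disturbances can destroy
their convergence. Restarting the clock is a remedy \cite{PL}. Distributed
versions \cite{OPUQ,OP} give each agent a timer and align the timers by the
pulse rule studied in \cite{PT,JPC}. Li, Pavel and Malikopoulos carried this
design over to subnetwork games. Their main result \cite[Theorem 2]{LPM}
asserts robust uniform global asymptotic stability and an inverse-square bound
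on the duality gap.

The only earlier proof that we know is the one in \cite{LPM}, which builds on
\cite{OPUQ,OP}. It starts from a well-posedness and synchronization lemma whose
proof is omitted, and constructs two auxiliary hybrid systems. It then applies
the hybrid invariance principle, the hybrid reduction principle and the
robustness theorem for well-posed systems
\cite[Theorem 8.8, Corollary 7.24, Theorem 7.21]{GST}.

This paper replaces all of these steps by two lemmas and Gronwall's inequality.
a) In suitable error coordinates, one period of the synchronized flow strictly
decreases an explicit function. No invariance argument is then needed.
b) A pigeonhole argument describes the timers directly under disturbances. No
reduction or abstract robustness argument is then needed.

Several ingredients are borrowed. The energy \eqref{V} is that of
\cite{LPM,LZP}, and goes back to \cite{SBC,KBB}. The use of an empty arc among
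the timer phases, and of the thresholds to separate firings, is known for
undisturbed timers; see \cite{PT} and \cite[Lemma 2, Proposition 1]{JPC}. It is
also standard to test a Lyapunov function at sampling times \cite{AP}, to
combine two such functions by a maximum \cite{JMW}, and to compare exact and
approximate orbits over blocks of fixed length \cite{NTK}.

\section{MATHEMATICAL PRELIMINARIES}

\emph{Notation:}
We write $\|\cdot\|$ for the Euclidean norm, $|z|_{\mathcal A}$ for the
distance from $z$ to a closed set $\mathcal A$, and $\mathbf 1$ for the
all-ones vector. A continuous function $\beta(s,\theta)$ on
$\mathbb R_{\ge0}^2$ belongs to $\mathcal{KL}$ if it vanishes at $s=0$,
increases strictly in $s$, and is nonincreasing in $\theta$ with limit $0$.
Constants implied by $O(\cdot)$ depend only on the game and the algorithm,
never on the solution or the disturbance.

\emph{Convex Analysis:}
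Let $K\subset\mathbb R^m$ be nonempty, closed and convex. We use two textbook
facts. First, if $\Psi$ is continuous and strongly convex on $K$, then
$\Psi^*(p)=\max_{q\in K}\{\langle p,q\rangle-\Psi(q)\}$ is convex and
differentiable on $\mathbb R^m$, the maximizer is $\nabla\Psi^*(p)$, and
$\nabla\Psi^*$ is Lipschitz \cite[Propositions 11.3 and 12.60]{RW}. Second, a
continuous convex function on $K$ with exactly one minimizer has compact
sublevel sets \cite[Corollary 8.7.1]{R}.

\emph{Hybrid Dynamical System:}
Consider a hybrid system with data $(\mathcal C,F,\mathcal D,G)$, whose
solutions $z(t,j)$ are indexed by time $t$ and jump count $j$ \cite{GST}. An
\emph{$\epsilon$-solution} is a solution of
\begin{equation*}
\begin{aligned}
z+e_1&\in\mathcal C, &\dot z&=F(z+e_1)+e_2,\\
z+e_1&\in\mathcal D, &z^+&\in G(z+e_1)+e_2,
\end{aligned}
\end{equation*}
for some measurable $e_1,e_2$ of norm at most $\epsilon$. A closed set
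$\mathcal A$ is \emph{robustly uniformly globally asymptotically stable}
(R-UGAS) if some $\beta\in\mathcal{KL}$ has the following property. For all
$\delta,\sigma>0$ there is $\epsilon^*>0$ such that every $\epsilon$-solution
with $0\le\epsilon<\epsilon^*$ and $|z(0,0)|_{\mathcal A}\le\delta$ obeys
\begin{equation}\label{rugas}
|z(t,j)|_{\mathcal A}\le\beta(|z(0,0)|_{\mathcal A},t+j)+\sigma
\end{equation}
on its domain. Since $\delta$ and $\sigma$ are arbitrary, all undisturbed
solutions then obey \eqref{rugas} with $\sigma=0$. Thus the definition contains
both requirements made in \cite{LPM}, where $e_1=e_2$.

\section{PROBLEM STATEMENT}

Two connected undirected subnetworks have $n_1$ and $n_2$ agents and Laplacians
$\mathcal L_1$ and $\mathcal L_2$. At least one edge joins them, so all
$N=n_1+n_2$ agents form a connected graph. Agent $i$ of the first subnetwork
chooses $x_i$ in a closed convex set $X_i\subset\mathbb R^{m_1}$, and agent $j$
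of the second chooses $y_j$ in a closed convex set $Y_j\subset\mathbb R^{m_2}$.
Put $K=\prod_iX_i\times\prod_jY_j\subset\mathbb R^m$ and
$L_l=\mathcal L_l\otimes I_{m_l}$. The first team minimizes and the second
maximizes
\[
U(x,y)=\sum\nolimits_if_i(x_i)+x^\top By-\sum\nolimits_jg_j(y_j),
\]
subject to $L_1x=0$ and $L_2y=0$. The augmented Lagrangian
\begin{align*}
S(x,\lambda,y,\mu)={}&U(x,y)+\lambda^\top L_1x-\mu^\top L_2y\\
&+\tfrac12x^\top L_1x-\tfrac12y^\top L_2y
\end{align*}
is minimized in $(x,\mu)$ and maximized in $(y,\lambda)$, with $(x,y)\in K$.
The algorithm also uses generating functions $\psi_i$ on $X_i$ and $\phi_j$ on
$Y_j$. The following is implied by Assumptions 1 and 2 of \cite{LPM}.

\begin{assumption}\label{ass}
On their domains, $f_i$ and $g_j$ are strictly convex with Lipschitz gradients,
and $\psi_i$ and $\phi_j$ are strongly convex and continuously differentiable.
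The game has an NE $q^\star=(x^\star,y^\star)$ in the relative interior of $K$.
\end{assumption}

The NE is unique by strict convexity. Write $q=(x,y)$, $\ell=(\lambda,\mu)$ and
\begin{gather*}
L=\begin{bmatrix}L_1&0\\0&L_2\end{bmatrix},\qquad
M=\begin{bmatrix}0&B\\-B^\top&0\end{bmatrix},\\
h(q)=\sum\nolimits_if_i(x_i)+\sum\nolimits_jg_j(y_j)+\tfrac12q^\top Lq,\\
\Psi(q)=\sum\nolimits_i\psi_i(x_i)+\sum\nolimits_j\phi_j(y_j).
\end{gather*}
Let $E$ be the span of $K-q^\star$. Let $P$ and $\Pi$ be the orthogonal
projections onto $E$ and onto $LE=(\ker PL)^\perp$.

As $q^\star$ is a relatively interior NE, $\nabla h(q^\star)+Mq^\star$ lies in
$(E\cap\ker L)^\perp=E^\perp+\operatorname{range}L$. Hence some
$\ell^\star=(\lambda^\star,\mu^\star)$ satisfies
\begin{equation}\label{kkt}
P\big(\nabla h(q^\star)+Mq^\star+L\ell^\star\big)=0.
\end{equation}
At any saddle point of $S$ we have $Lq=0$, so $q$ is the NE, and the remaining
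optimality condition is \eqref{kkt}. The saddle points therefore form the set
$\{q^\star\}\times(\ell^\star+\ker PL)$. For any of them, $Lq^\star=0$,
$M^\top=-M$ and \eqref{kkt} give the duality gap
\begin{align*}
\Gamma(q):={}&S(x,\lambda^\star,y^\star,\mu)-S(x^\star,\lambda,y,\mu^\star)\\
={}&h(q)-h(q^\star)+\langle Mq^\star+L\ell^\star,q-q^\star\rangle\\
={}&h(q)-h(q^\star)-\langle\nabla h(q^\star),q-q^\star\rangle .
\end{align*}
Thus $\Gamma$ is strictly convex on $K$, with minimum $\Gamma(q^\star)=0$ and
gradient $\nabla\Gamma(q)=\nabla h(q)-\nabla h(q^\star)$.

\section{ANALYSIS OF THE RESTARTED ALGORITHM}

This section recalls the algorithm of \cite{LPM}, studies its flow and its
timers separately, and then proves the theorem.

\subsection{Hybrid Model}

Fix $r\ge2$ and $T>T_0>0$, and put $\Delta=T-T_0$. Each agent
$k\in\{1,\dots,N\}$ has a timer $\tau_k$ and a threshold
$r_k\in(0,\Delta/N)$. The state is $z=(q,\ell,p,\omega,\tau)$, where
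$p,\omega\in\mathbb R^m$ are called $(u,v)$ and $(\gamma,\nu)$ in \cite{LPM}.
Let $D$ be the diagonal matrix that multiplies the block of agent $k$ by
$\tau_k/r$, and let $w=\nabla\Psi^*(p)$. On
$\mathcal C=K\times\mathbb R^{3m}\times[T_0,T]^N$ the system $\mathcal H_a$
flows by $\dot\tau=\mathbf 1$ (the case $\eta=1$ of \cite[Theorem 2]{LPM}) and
\begin{equation}\label{flow}
\begin{aligned}
\dot q&=D^{-1}(w-q), &\dot p&=-D\big(\nabla h(q)+Mw+L\omega\big),\\
\dot\ell&=D^{-1}(\omega-\ell), &\dot\omega&=DLw.
\end{aligned}
\end{equation}

Jumps occur on $\mathcal D=\{z\in\mathcal C:\max_k\tau_k=T\}$. At a jump, any
one agent whose timer equals $T$ \emph{fires}, and its timer becomes $T_0$. Each
of its neighbors $k$, in either subnetwork, moves its timer to $T_0$ if
$\tau_k<T_0+r_k$, to $T$ if $\tau_k>T_0+r_k$, and to either value in case of
equality. Nothing else changes.

To see that solutions exist, extend $\nabla h$ to $\mathbb R^m$ by composing it
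with the projection onto $K$. Then \eqref{flow} is globally Lipschitz in
$(q,\ell,p,\omega)$, and the block of agent $k$ satisfies
$\frac d{dt}(\tau_k^rq_k)=r\tau_k^{r-1}w_k$. So $q_k$ is a weighted average of
its initial value and of past values of $w_k$. Since $w\in K$, the state $q$
stays in $K$. Jumps map $\mathcal D$ into $\mathcal C$, so maximal undisturbed
solutions are complete.

The target set is $\mathcal A=\mathcal A_0\times\mathcal A_\tau$, where
\begin{align*}
\mathcal A_0=\{&(q,\ell,p,\omega):(q,\ell)\text{ is a saddle point of }S,\\
&\nabla\Psi^*(p)=q,\ \omega=\ell\},\\
\mathcal A_\tau=[&T_0,T]\cdot\mathbf 1\ \cup\ \{T_0,T\}^N .
\end{align*}

\begin{remark}
We have made explicit two conventions that the theorem of \cite{LPM} requires.
Without an edge between the subnetworks, their timers need never agree. Also,
$\mathcal A_0$ must include all saddle points: the multipliers are not unique,
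and $(q,\ell)$ is constant along solutions starting in $\mathcal A$, so no
single saddle point attracts all solutions. In particular $\mathcal A$ is
unbounded, and theorems about compact sets do not apply to it directly.
\end{remark}

\subsection{The Flow over One Period}

Put $p^\star=\nabla\Psi(q^\star)$. The maximizer $\nabla\Psi^*(p)$ depends only
on $Pp$. Because $q^\star$ is relatively interior, it equals $q^\star$ exactly
when $P(p-p^\star)=0$. Define the error
$\chi=(\hat q,\hat p,\hat\omega,\hat\ell)$ by
\begin{align*}
\hat q&=q-q^\star, &\hat p&=P(p-p^\star),\\
\hat\omega&=\Pi(\omega-\ell^\star), &\hat\ell&=\ell-\omega+\hat\omega .
\end{align*}
On $\mathcal C$ it ranges over the closed convex set
$\mathcal X=(K-q^\star)\times E\times LE\times\mathbb R^m$. It is an affine
function of $(q,\ell,p,\omega)$ with zero set $\mathcal A_0$. Hence
$|z|_{\mathcal A}$ and $\|\chi\|+|\tau|_{\mathcal A_\tau}$ agree up to constant
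factors.

Let $\hat w=w-q^\star=\nabla\Psi^*(p^\star+\hat p)-q^\star\in E$. Since $E$ is a
product over the agents, $P$ commutes with $D$. By \eqref{kkt} and
\eqref{flow}, the error obeys a closed system $\dot\chi=\hat F(\chi,\tau)$,
namely
\begin{equation}\label{err}
\begin{aligned}
\dot{\hat q}&=D^{-1}(\hat w-\hat q),\\
\dot{\hat p}&=-DP\big(\nabla\Gamma(q)+M\hat w+L\hat\omega\big),\\
\dot{\hat\omega}&=\Pi DL\hat w,\\
\dot{\hat\ell}&=D^{-1}(\hat\omega-\hat\ell)-(I-\Pi)DL\hat w .
\end{aligned}
\end{equation}
Both $\hat w$ and $\nabla\Gamma$ are Lipschitz in $\chi$ and vanish at
$\chi=0$. So on $\mathcal X\times[T_0,T]^N$ we have $\hat F(0,\tau)=0$ and
\begin{equation}\label{lip}
\hat F(\chi,\tau)-\hat F(\chi',\tau')
=O\big(\|\chi-\chi'\|+\|\chi'\|\,\|\tau-\tau'\|\big).
\end{equation}

\begin{remark}
The cross term in \cite{LPM} can also be read as weighting an opponent's
velocity by one's own timer. This adds $(DMD^{-1}-M)(\hat w-\hat q)$ to
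$M\hat w$. The extra term preserves \eqref{lip} and vanishes when the timers
agree, so the proof below covers that reading without change.
\end{remark}

The \emph{synchronized flow} is
$d\chi/d\alpha=\hat F(\chi,\alpha\mathbf 1)$ for $\alpha\in[T_0,T]$. Let
$\Phi:\mathcal X\to\mathcal X$ send $\chi(T_0)$ to $\chi(T)$. By \eqref{lip},
$\Phi$ is Lipschitz and $\Phi(0)=0$. The next lemma describes its iterates.

\begin{lemma}\label{lem:period}
There is $\beta_0\in\mathcal{KL}$, with $\beta_0(s,0)\ge s$, such that
$\|\Phi^n(\chi)\|\le\beta_0(\|\chi\|,n)$ for all $\chi\in\mathcal X$ and
$n\ge0$.
\end{lemma}

\emph{Proof:}
On $E$, the convex function
\[
Q(\hat p)=\Psi^*(p^\star+\hat p)-\Psi^*(p^\star)-\langle q^\star,\hat p\rangle
\]
has gradient $\hat w$, which vanishes only at $\hat p=0$. So $0$ is its only
minimizer. With $a=\alpha/r$, define
\begin{align}
V(\chi,\alpha)&=a^2\Gamma(q)+Q(\hat p)+\tfrac12\|\hat\omega\|^2,\label{V}\\
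W(\chi)&=\max\{V(\chi,T_0),\tfrac14\|\hat\ell\|^2\}.\nonumber
\end{align}
On $\mathcal X$, the function $W$ is continuous and positive definite, and its
sublevel sets are compact. We claim that
\begin{equation}\label{strict}
W(\Phi(\chi))<W(\chi)\qquad\text{for }\chi\ne0 .
\end{equation}

Along the synchronized flow $D=aI$. Using $P\hat w=\hat w$,
$\Pi L\hat w=L\hat w$ and $M^\top=-M$, we find
\begin{align*}
\frac1a\frac{dV}{d\alpha}
={}&\tfrac2r\Gamma+\langle\nabla\Gamma,\hat w-\hat q\rangle
+\langle\hat\omega,L\hat w\rangle\\
&-\langle\hat w,\nabla\Gamma+M\hat w+L\hat\omega\rangle\\
={}&\tfrac2r\Gamma-\langle\nabla\Gamma,\hat q\rangle
\ \le\ \Gamma-\langle\nabla\Gamma,\hat q\rangle\ \le\ 0 .
\end{align*}
By strict convexity, the last inequality is strict unless $\hat q=0$. Suppose
that $V$ is constant on $[T_0,T]$. Then $\hat q\equiv0$. The first line of
\eqref{err} gives $\hat w\equiv0$, so $\hat p\equiv0$. The second line gives
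$PL\hat\omega\equiv0$, so $\hat\omega\equiv0$. Thus $V\equiv0$. It follows that
\begin{equation}\label{dec}
V(\Phi(\chi),T_0)\le V(\Phi(\chi),T)\le V(\chi,T_0),
\end{equation}
and the second inequality is strict unless both of its sides vanish. In either
case, $V(\Phi(\chi),T_0)<W(\chi)$ for $\chi\ne0$.

The last line of \eqref{err} becomes
$\frac d{d\alpha}(\alpha^r\hat\ell)=r\alpha^{r-1}\hat\omega$. Write
$W_0=W(\chi)>0$ and $\vartheta=(T_0/T)^r<1$. We have
$\|\hat\ell(T_0)\|\le2\sqrt{W_0}$, and $\|\hat\omega\|\le\sqrt{2W_0}$
throughout because $V$ is nonincreasing. Integration gives
\[
\|\hat\ell(T)\|\le2\vartheta\sqrt{W_0}+(1-\vartheta)\sqrt{2W_0}<2\sqrt{W_0},
\]
which proves \eqref{strict}.

Now let $b(s,\theta)$ be the supremum of $\|\Phi^n(\chi)\|$ over
$\|\chi\|\le s$ and $n\ge\max\{\theta,0\}$. Since $W$ does not increase, $b$ is
finite and $b(s,0)\to0$ as $s\to0$. On each compact set $\{c\le W\le c'\}$ with
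$c>0$, the decrement $W-W\circ\Phi$ is bounded away from zero. Hence
$b(s,\theta)\to0$ as $\theta\to\infty$. The continuous majorant
\[
\beta_0(s,\theta)=se^{-\theta}+\int_0^1\!\!\int_0^1b(s+su,\theta-v)\,du\,dv
\]
of $b$ has the required properties.
$\hfill\square$

\subsection{The Timers under Disturbances}

A \emph{round} of an $\epsilon$-solution is a piece that starts with
$\tau=T_0\mathbf 1+O(\epsilon)$, flows for time $\Delta+O(\epsilon)$, and ends
with exactly $N$ jumps within time $O(\epsilon)$. All statements below apply
for as long as the solution is defined, so its last piece may be cut short.

\begin{lemma}\label{lem:timers}
For all sufficiently small $\epsilon\ge0$, every $\epsilon$-solution of
$\mathcal H_a$ consists of an initial segment on which $t+j=O(1)$, followed by
consecutive rounds. Moreover,
\begin{equation}\label{tdist}
|\tau(t,j)|_{\mathcal A_\tau}
=O\big(|\tau(0,0)|_{\mathcal A_\tau}+\epsilon(1+t+j)\big).
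\end{equation}
\end{lemma}

\emph{Proof:}
Put $s_k=\tau_k-T_0$. Then $-\epsilon\le s_k\le\Delta+\epsilon$, and
$|\dot s_k-1|\le\epsilon$ during flows. At a jump, the firing agent goes from
within $\epsilon$ of $\Delta$ to within $\epsilon$ of $0$. A neighbor $k$ lands
within $\epsilon$ of $0$ or of $\Delta$. The former happens if
$s_k<r_k-\epsilon$, and the latter if $s_k>r_k+\epsilon$. All other timers move
by at most $2\epsilon$. Fix $\rho$ with $\max_kr_k<\rho<\Delta/N$.

a) \emph{Phases are only copied.} Call $s_k-t$ modulo $\Delta$ the phase of
agent $k$. Phases drift at rate at most $\epsilon$. After a jump, each phase is
within $2\epsilon$ of its own previous value or of that of the firing agent. So
every phase at $(t,j)$ is within $2\epsilon(t+j)$ of one of the $N$ initial
phases.

This gives \eqref{tdist}. Indeed, let $\tau'$ be the point of $[T_0,T]^N$
nearest to $\tau(t,j)$. Modulo $\Delta$, its entries are all within
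$d=|\tau(0,0)|_{\mathcal A_\tau}+2\epsilon(t+j)+\epsilon$ of one number
$\alpha\in[T_0,T]$. If $\alpha$ is farther than $d$ from both endpoints, then
$|\tau'_k-\alpha|\le d$ for all $k$. Otherwise each $\tau'_k$ is within $2d$ of
an endpoint. In both cases $|\tau'|_{\mathcal A_\tau}=O(d)$.

b) \emph{Jumps do not accumulate.} Among $N+1$ consecutive jumps, some agent
$k$ fires twice. After the first firing, $s_k\le\epsilon$. While
$s_k<r_k-\epsilon$, the agent cannot fire, and each jump either returns $s_k$
to at most $\epsilon$ or raises it by at most $2\epsilon$. The two firings are
therefore at least $r_k-O(\epsilon)$ apart in time. Hence $j=O(1+t)$.

c) \emph{There is a long pause.} A jump at time $t$ needs a phase within
$\epsilon$ of $-t$. By a) and b), every jump time in $[0,2\Delta]$ is within
$O(\epsilon)$ of the set $\bigcup_k(-s_k(0,0)+\Delta\mathbb Z)$. This set has at
most $N$ points per period, so it misses an open subinterval of $[0,2\Delta]$
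of length $\Delta/N$. The solution thus flows without jumping for time at least
$\Delta/N-O(\epsilon)$, after which $s_k\ge\rho$ for all $k$.

d) \emph{After a pause, each agent fires once.} Start from any state with all
$s_k\ge\rho$. The timers increase until the next jump, which comes within time
$O(1)$. We claim that after $i$ jumps, $1\le i\le N$, there are $i$ distinct
agents that have fired, and these have $s_k=O(\epsilon)$. The others have
$s_k\ge\rho-O(\epsilon)$, with $s_k=\Delta+O(\epsilon)$ if they are adjacent to
a fired agent.

For $i=1$ this holds since $\rho>\max_kr_k$. Suppose it holds for some $i<N$.
By connectivity, some unfired agent has $s_k=\Delta+O(\epsilon)$, so the next
jump comes within time $O(\epsilon)$. Only an unfired agent can make it. Its
fired neighbors are below their thresholds and stay near $0$. Its unfired
neighbors are above theirs and land near $\Delta$. This proves the claim.

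After the $N$th jump all $s_k=O(\epsilon)$, with a constant that does not
depend on the past. The solution then flows for time $\Delta+O(\epsilon)$, so
that again all $s_k\ge\rho$, and d) repeats. We end the initial segment at the
$N$th jump after the pause in c). It has $t=O(1)$, and $j=O(1)$ by b).
$\hfill\square$

\subsection{Main Results}

We can now prove \cite[Theorem 2]{LPM}. Part ii) is stated there for flows with
$t+j\ge\Delta+N$; we obtain it on the whole domain.

\begin{theorem}\label{thm}
Let $r\ge2$ and let Assumption \ref{ass} hold. Then:

i) $\mathcal A$ is R-UGAS for $\mathcal H_a$;

ii) for every maximal undisturbed solution, there is a strictly decreasing
sequence of positive numbers $c_j\to0$ such that
\[
\Gamma(q(t,j))\le\frac{c_j}{\tau_k(t,j)^2}
\]
for every agent $k$ and all $(t,j)$ in the domain.
\end{theorem}

\emph{Proof:}
i) Take an $\epsilon$-solution with $\epsilon\le1$ small enough for Lemma
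\ref{lem:timers}, and put $d_0=|z(0,0)|_{\mathcal A}$. During flows,
\[
\dot\chi=\hat F\big(\chi+O(\epsilon),\tau+O(\epsilon)\big)+O(\epsilon),
\]
with the arguments of $\hat F$ in $\mathcal X\times[T_0,T]^N$. At jumps,
$\chi^+=\chi+O(\epsilon)$. Number the rounds from $0$. Let $\chi_n$ be the
point of $\mathcal X$ nearest to the value of $\chi$ at the start of round $n$;
it differs from that value by $O(\epsilon)$.

The initial segment and each round have hybrid length $O(1)$, and
$\dot\chi=O(\|\chi\|+\epsilon)$. Apply Gronwall's inequality and \eqref{tdist}
from the start of each piece. For a constant $C\ge1$ depending only on the
data, we obtain $\|\chi_0\|\le C(d_0+\epsilon)$ and
\begin{align}
|z|_{\mathcal A}&\le C(d_0+\epsilon), &t+j&\le C,\label{init}\\
|z|_{\mathcal A}&\le C(\|\chi_n\|+\epsilon), &t+j&\le C(n+1),\label{round}
\end{align}
on the initial segment and on round $n$, respectively.

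Let round $n$ start at time $t_n$, and put $\alpha=T_0+t-t_n$. Let $\bar\chi$
be the synchronized flow from $\chi_n$, so $\bar\chi=O(\|\chi_n\|)$. Until the
first jump or until $\alpha=T$, whichever comes first,
$\tau=\alpha\mathbf 1+O(\epsilon)$. There \eqref{lip} gives
\[
\tfrac d{dt}(\chi-\bar\chi)
=O\big(\|\chi-\bar\chi\|+\epsilon(1+\|\chi_n\|)\big).
\]
What remains of the round, or of the synchronized period, takes time
$O(\epsilon)$ and has at most $N$ jumps. By Gronwall's inequality, after
enlarging $C$,
\begin{equation}\label{step}
\|\chi_{n+1}-\Phi(\chi_n)\|\le C\epsilon(1+\|\chi_n\|).
\end{equation}

Suppose $d_0\le\delta$ and put $R=C(\delta+1)$, so that $\|\chi_0\|\le R$.
Given $\kappa\in(0,R/2)$, choose an integer $J\ge1$ with
$\beta_0(R,J)\le\kappa$. Since $\Phi$ is Lipschitz and fixes $0$, \eqref{step}
yields $\epsilon^*>0$, depending only on $\delta$ and $\kappa$, such that for
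$\epsilon<\epsilon^*$,
\[
\|\chi_n\|\le R\ \Longrightarrow\
\|\chi_{n+i}-\Phi^i(\chi_n)\|\le\kappa\quad(0\le i\le J).
\]
By Lemma \ref{lem:period} and induction, $\chi_J,\chi_{2J},\dots$ all have norm
at most $2\kappa$. Hence, for every $n$,
\[
\|\chi_n\|\le\beta_0(\|\chi_0\|,n)+\beta_0(2\kappa,0)+\kappa .
\]
Also $\beta_0(\|\chi_0\|,n)\le\beta_0(2Cd_0,n)+\beta_0(2C\epsilon,0)$. Define
\[
\beta(s,\theta)=C\beta_0\big(2Cs,\max\{\theta/C-1,0\}\big),
\]
which is in $\mathcal{KL}$ and is independent of $\delta$ and $\kappa$. Then
\eqref{init} and \eqref{round} give
\begin{align*}
|z(t,j)|_{\mathcal A}\le{}&\beta(d_0,t+j)\\
&+C\big[\beta_0(2C\epsilon,0)+\beta_0(2\kappa,0)+\kappa+\epsilon\big].
\end{align*}
Choosing first $\kappa$ and then $\epsilon^*$ small makes the last term at most
$\sigma$. This is \eqref{rugas}.

ii) For $\epsilon=0$, each round follows the synchronized flow exactly, and
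$\chi_n=\Phi^n(\chi_0)$. By \eqref{dec} and Lemma \ref{lem:period}, the numbers
$v_n=r^2V(\chi_n,T_0)$ are nonincreasing and tend to $0$. During the flow of
round $n$, all timers equal $\alpha$, so
\[
\tau_k^2\,\Gamma(q)\le r^2V(\chi,\alpha)\le v_n .
\]
The bound $\tau_k^2\Gamma(q)\le v_n$ persists through the jumps of the round,
since $q$ is frozen and $\tau_k\le T$. Let the initial segment have $j_0$
jumps, and let $c\ge v_0$ bound $T^2\Gamma$ on it. Take $c_j=c+2^{-j}$ for
$j<j_0$, and $c_j=v_{\lfloor(j-j_0)/N\rfloor}+2^{-j}$ for $j\ge j_0$.
$\hfill\square$

The terms $2^{-j}$ serve only to make the sequence positive and strictly
decreasing. We also note that $(I-\Pi)\omega$ is constant during undisturbed
rounds. Since $\chi\to0$, the pair $(q,\ell)$ converges to a single saddle point
along each maximal undisturbed solution.

\section{CONCLUDING REMARKS}

We proved the stability, robustness and rate theorem of \cite{LPM} by treating
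the restarted algorithm as an approximate iteration of one map. Convexity gives
the strict decrease \eqref{strict}, and the pulse rule gives the one-step error
\eqref{step}. Lemma \ref{lem:timers} does not involve the game. The same
argument therefore applies to other flows driven by these timers, provided
that their error is unchanged by jumps and satisfies \eqref{lip} and the
conclusion of Lemma \ref{lem:period}.

\end{document}
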